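# The Computational Price of Horizon-free Reinforcement Learning in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial linear mixture MDPs of dimension $d$ can be learned over $K$ episodes with regret $\tilde O(d\sqrt K)$, free of polynomial factors of the horizon $H$. The known algorithm optimizes over occupancy measures and so enumerates the state space. With a fixed reward, the same regret is attained from Bellman backups alone. We show that this difference is inherent, and we determine its size. For learners that make polynomially many calls to a backup oracle of inverse-polynomial accuracy, the minimax regret is $\tilde\Theta(d\sqrt K+\sqrt{HK})$. More precisely, it is $\tilde\Theta(d\sqrt K+\sqrt{mK})$, where the *chance horizon* $m\le H$ is the expected number of steps that known nominal dynamics fail to predict. The lower bound is unconditional in this oracle model and covers randomized, history-dependent learners. It holds on instances where unrestricted computation gives regret $\tilde O(\sqrt K)$. The matching algorithm combines (1) randomly perturbed multi-step plans, redrawn only $O(m+1)$ times per episode in expectation, and (2) optimistic backups of the increments of a potential function.

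## 1 Introduction

Whether a long horizon makes reinforcement learning (RL) harder than bandits is a basic question of the field (Jiang and Agarwal, 2018). For fixed rewards and time-homogeneous transitions, the horizon costs at most logarithmic factors (Zhang et al., 2021). In linear mixture MDPs this can be achieved efficiently. The algorithm of Zhou and Gu (2022) has regret $\tilde O(d\sqrt K+d^2)$ and handles the state space through an *integration oracle*, which computes Bellman backups.

Ji et al. (2023) extended the statistical guarantee to adversarial rewards. To do so they replaced value functions by mirror descent over occupancy measures, a convex program with $H|\mathcal S|^2|\mathcal A|$ variables. Their regret is logarithmic in $|\mathcal S|$, but their computation is not, although function approximation is meant for state spaces too large to enumerate. They argue that mirror descent on value functions loses a polynomial in $H$. That argument concerns particular algorithms, and it leaves the following question open.

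> *What is the best regret in adversarial linear mixture MDPs for a learner that can compute Bellman backups but cannot enumerate the states?*

We answer this question up to logarithmic factors. Our contributions are as follows.

- We prove that no oracle-efficient learner is horizon-free. A learner with $|\mathcal S|^{1/12}$ operations and backups of accuracy $|\mathcal S|^{-1/12}$ has regret $\Omega(\sqrt{HK})$, even with two actions and $d=1$. On the same instances, occupancy-measure methods have regret $O(\sqrt{K\log|\mathcal S|})$.
- We propose **C**hance-**H**orizon **O**ptimistic **P**erturbed **P**lanning (CHOPP). It is oracle-efficient and has regret $\tilde O(d\sqrt K+d^2+\sqrt{mK})$. The chance horizon $m$ is at most $H$. It equals $pH$ for known nominal dynamics that are disturbed with probability $p$ at each step.
- We show that $\sqrt{mK}$ is optimal for every $m$. Thus an efficient learner pays only for the steps that are left to chance.

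**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|\mathbf x\|_{\boldsymbol\Sigma}^2=\mathbf x^\top\boldsymbol\Sigma\mathbf x$. The number $[x]_{[a,b]}$ is $x$ clipped to $[a,b]$. If $g$ is a function on the edges of a graph and $x$ is a path, then $g(x)=\sum_{e\in x}g(e)$. We put $T=KH$, and $C$ denotes an absolute constant. The symbols $\tilde O$ and $\tilde\Theta$ hide polynomials in $\log(BT|\mathcal S||\mathcal A|)$, with $B$ as in Assumption 3.2.

## 2 Related Work

**Horizon-free RL.** For tabular MDPs with fixed rewards, see Zhang et al. (2021) and, for bounds without $\log H$, Zhou et al. (2026). For linear mixture MDPs, Zhou and Gu (2022) introduced the high-order moment estimator that both Ji et al. (2023) and we use. Ji et al. also prove an asymptotic lower bound of order $\sqrt{HK}$ on a tree with $|\mathcal A|^H$ states. There $\log|\mathcal S|$ is of order $H$, so that bound is statistical. Our hard instances need only polynomially many states.

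**RL with adversarial reward.** Occupancy-measure methods go back to Zimin and Neu (2013). Policy optimization needs only backups (Cai et al., 2020; He et al., 2022). In the present normalization, Ji et al. quote the bound of He et al. as $\tilde O((H+d)\sqrt K+d^2H)$. Schlisselberg et al. (2026) give a variance-aware analysis of tabular policy optimization that leaves a factor $\sqrt H$, and they ask whether it can be removed. Li and Tsuchiya (2026) close a horizon gap under bandit feedback by using regularized $Q$-functions. Our recursion on potential increments follows theirs, with a potential defined on multi-step plans.

Follow-the-perturbed-leader (Kalai and Vempala, 2005) needs only a planner. In our normalization, its standard bounds are $\tilde O(\sqrt{HK})$ for paths (Neu and Bartók, 2016) and $\tilde O(H\sqrt K)$ for known MDPs (Wang and Dong, 2020).

**Computational barriers.** Hazan and Koren (2016) show that an optimization oracle does not make prediction with expert advice efficient. Kane et al. (2022) give a computational–statistical gap for RL with linear value functions. In our problem, $\sqrt K$ regret is efficiently attainable, and the gap is in the horizon. Our proof combines the rounding idea behind statistical-query lower bounds (Kearns, 1998) with the majority-by-phases adversary of Ben-David et al. (2009).

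## 3 Preliminaries

### 3.1 MDPs with adversarial reward

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a horizon $H$, a fixed initial state $s_1$, and a time-homogeneous kernel $\mathbb P$. Before episode $k$, the environment picks a reward function $r^k$, possibly depending on earlier episodes. The learner receives $r^k$ when the episode ends.

Policies may be randomized and history-dependent. Let $V_k^\pi$ be the expected total of $r^k$ under $\pi$, and let $\pi^k$ be the learner's policy in episode $k$. Then
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V_k^\pi-V_k^{\pi^k}\big).$$
We write $\mathbb PV(s,a)$ and $\mathbb VV(s,a)$ for the mean and variance of $V(s')$ under $s'\sim\mathbb P(\cdot|s,a)$. Our two assumptions are those of Ji et al. (2023).

**Assumption 3.1 (Uniform reward).** Every $r^k(s,a)$ lies in $[0,1/H]$.

**Assumption 3.2 (Linear mixture MDP).** We have $\mathbb P(s'|s,a)=\langle\boldsymbol\phi(s'|s,a),\boldsymbol\theta^*\rangle$ for an unknown $\boldsymbol\theta^*\in\mathbb R^d$ with $\|\boldsymbol\theta^*\|_2\le B$. For all $V:\mathcal S\to[0,1]$, the vector $\boldsymbol\phi_V(s,a)=\sum_{s'}\boldsymbol\phi(s'|s,a)V(s')$ has norm at most $1$.

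### 3.2 Chance horizon

**Definition 3.3.** A *skeleton* is a pair of maps $f:\mathcal S\times\mathcal A\to\mathcal S$ and $\rho:\mathcal S\times\mathcal A\to[0,1]$ such that
$$\mathbb P(f(s,a)|s,a)=1-\rho(s,a)\quad\text{whenever }\rho(s,a)<1.$$
Its *chance horizon* is $\max_\pi\mathbb E^\pi\sum_{h=1}^H\rho(s_h,a_h)$.

The learner is given a skeleton and an upper bound $m$ on its chance horizon. The map $f$ describes the nominal dynamics, and $\rho$ is the probability of a disturbance. The trivial skeleton, $f(s,a)=s$ and $\rho\equiv1$, is always valid and has $m=H$. It gives exactly the setting of Ji et al. (2023).

### 3.3 Oracle-efficient learners

States are named by integers. A *table* is a function from $\mathcal S$ to a Euclidean space, so functions of $(s,a)$ are tables too. The learner holds each table by the formula that defines it. It starts with the table $\rho$ and receives the table $r^k$ after episode $k$. Each of the following counts as one operation.

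1. **Map.** Form $s\mapsto\psi(s,F_1(s),\dots,F_n(s))$ from tables $F_i$ and any function $\psi$ that the learner chooses, possibly at random.
2. **Shift.** Form $(s,a)\mapsto F(f(s,a))$.
3. **Backup.** Given a scalar table, clipped to a table $V$ with values in $[0,1]$, obtain a table $\tilde{\boldsymbol\phi}_V$ with $\|\tilde{\boldsymbol\phi}_V(s,a)-\boldsymbol\phi_V(s,a)\|_2\le\epsilon$ for all $(s,a)$.
4. **Query.** For named $s,a,s'$, read $F(s)$, $f(s,a)$ or $\boldsymbol\phi(s'|s,a)$ exactly.

An *$\epsilon$-oracle* is any fixed rule that assigns a valid table $\tilde{\boldsymbol\phi}_V$ to each formula. All other computation is free.

**Definition 3.4.** A learner is *oracle-efficient* if it performs at most $p$ operations, for some polynomial $p$ in $K,H,d,B,|\mathcal A|$ and $\log|\mathcal S|$. Its regret is evaluated under the worst $(1/p)$-oracle.

Backups may be nested, and each one acts on all states at once. These operations express value iteration, policy evaluation, and soft or perturbed planning. They also express the updates of Cai et al. (2020), He et al. (2022) and Zhou and Gu (2022). They do not include propagating a distribution forward, which is how occupancy measures are computed.

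## 4 The Proposed Algorithm

Policy optimization randomizes afresh at every step, and so pays a regularization cost $H$ times per episode. CHOPP draws a whole plan and follows it until chance interrupts it.

### 4.1 Plans

The *plan graph* has a sink and vertices $(h,s,b)\in[H]\times\mathcal S\times[H]$. We call $b$ the budget. Each action $a$ gives an edge $e=(h,s,b,a)$, whose remaining budget is
$$b'=\max\{b-\lceil2H\rho(s,a)\rceil,0\}\ \text{ if }h<H,\qquad b'=0\ \text{ if }h=H.$$
The edge leads to $(h+1,f(s,a),b')$ if $b'>0$, and to the sink otherwise. A *plan from $(h,s)$* is a path from $(h,s,H)$ to the sink.

To execute the edge $e$, the learner takes action $a$. If $b'>0$ and the next state is $f(s,a)$, it continues the plan with probability $b'/(b(1-\rho(s,a)))$. Whenever it does not continue, the plan ends and a new one starts from the state reached. For $b'<b$, define
$$\nu_e=\frac{b\,\mathbb P(\cdot|s,a)-b'\,\delta_{f(s,a)}}{b-b'}.$$

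**Lemma 4.1.**

1. An edge $e$ of a plan is executed with probability $b/H$, and is the last edge executed with probability $(b-b')/H$. Given that it is the last, the next state has law $\nu_e$.
2. For every $V$, we have $\mathbb VV(s,a)\le2\frac{b-b'}{b}\mathrm{Var}_{\nu_e}(V)$, where the right side is $0$ if $b'=b$.
3. However plans are chosen, an episode uses at most $4(m+1)$ of them in expectation.

### 4.2 Perturbed planning

Give the vertex $(h,s,b)$ the position $h+H-b$, and give the sink the position $2H+1$. An edge from position $i$ to position $i'$ *covers* the integers in $(i,i']$. Its length $\ell(e)=i'-i$ is at least $1+b-b'$. Let $w(e)$ be the largest power of two that divides an integer covered by $e$. This labeling goes back to Valiant (1977), and van Melkebeek and Prakriya (2019) use related weights to isolate paths.

Let the $Z(e)$ be independent exponential variables with means $\alpha w(e)/H$, where $\alpha$ is a parameter. For edge scores $Y$, define
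$$\Psi_{h,s}(Y)=\mathbb E\max_x\,(Y+Z)(x),$$
where $x$ ranges over the plans from $(h,s)$. Put $L=1+\lfloor\log_2(2H+1)\rfloor$ and $\Lambda=1+\log(H^2|\mathcal S||\mathcal A|)$.

**Lemma 4.2.** We have $\Psi_{h,s}(0)\le3\alpha L\Lambda$. Suppose further that $\alpha\ge8L$ and that $|g(e)|\le\ell(e)/H$ for all $e$. Then the plan $X$ that maximizes $Y+Z$ satisfies
$$0\le\Psi_{h,s}(Y+g)-\Psi_{h,s}(Y)-\mathbb E\,g(X)\le\frac{24LH}{\alpha}\,\mathbb E\sum_{e\in X}\frac{g(e)^2}{\ell(e)}.$$

### 4.3 Optimistic backups

We run the estimator of Zhou and Gu (2022) on approximate features. Index the steps by $t=(k,h)$ in order of time, and let $0\le j\le j_0=\lceil\log_2T\rceil$. At step $t$, regression $j$ has predictor $\mathbf x_{t,j}=\tilde{\boldsymbol\phi}_{V_{k,h+1}^{2^j}}(s_h^k,a_h^k)$ and response $V_{k,h+1}^{2^j}(s_{h+1}^k)$. The tables $V_{k,h}$ are defined in Algorithm 1. Set
$$\boldsymbol\Sigma_{t,j}=B^{-2}\mathbf I+\sum_{t'<t}\mathbf x_{t',j}\mathbf x_{t',j}^\top/\bar\sigma_{t',j}^2,\qquad\hat{\boldsymbol\Sigma}_{k,j}=\boldsymbol\Sigma_{(k,1),j}.$$
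Let $\hat{\boldsymbol\theta}_{k,j}$ be the corresponding weighted ridge estimate from the episodes before $k$. With $\beta=C\sqrt d\log(2BT)$, define
$$\mu_{k,j}(\mathbf x)=[\langle\hat{\boldsymbol\theta}_{k,j},\mathbf x\rangle]_{[0,1]},\qquad u_{k,j}(\mathbf x)=\min\{1,\beta\|\mathbf x\|_{\hat{\boldsymbol\Sigma}_{k,j}^{-1}}+1/T\}.$$
Write $\mu_{t,j}$ and $u_{t,j}$ for their values at $\mathbf x_{t,j}$. The variance estimates are $\bar{\mathbb V}_{t,j_0}=1$ and
$$\bar{\mathbb V}_{t,j}=\mu_{t,j+1}-\mu_{t,j}^2+2u_{t,j}+u_{t,j+1}\qquad(j<j_0).$$
The weights and the optimistic backup are
$$\bar\sigma_{t,j}^2=\max\Big\{\bar{\mathbb V}_{t,j},\ \frac1T,\ \frac{\|\mathbf x_{t,j}\|_{\boldsymbol\Sigma_{t,j}^{-1}}}{\sqrt d}\Big\},\qquad\mathbb B_kV=(\mu_{k,0}+u_{k,0})(\tilde{\boldsymbol\phi}_V).$$

**Algorithm 1 (CHOPP).** Set $Y_0=0$. For $k=1,\dots,K$:

1. Play episode $k$. Whenever a plan is needed, draw a fresh $Z$ and choose the plan that maximizes $Y_{k-1}+Z$.
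2. Receive $r^k$ and set $V_{k,H+1}=0$. For $h=H,\dots,1$:
   - For each edge $e=(h,s,b,a)$, set $U_k(e)=0$ if $b'=b$, and otherwise
   $$U_k(e)=\Big[\frac{b\,\mathbb B_kV_{k,h+1}(s,a)-b'\,V_{k,h+1}(f(s,a))}{b-b'}\Big]_{[0,\,1-h/H]}.$$
   - Set $y_k(e)=\frac bHr^k(s,a)+\frac{b-b'}HU_k(e)$ and $Y_k(e)=Y_{k-1}(e)+y_k(e)$.
   - Estimate $\Delta_{k,h}(s)=\Psi_{h,s}(Y_k)-\Psi_{h,s}(Y_{k-1})$ by averaging the difference of the two maxima over $\lceil T^2\log(2T^2|\mathcal S|)\rceil$ fresh draws of $Z$.
   - Add $1/T$ to the estimate, clip it to $[0,1-(h-1)/H]$, and call the result $V_{k,h}(s)$.
3. Add the steps of episode $k$ to the regressions.

For a given $Z$, the maxima are computed by dynamic programming with $O(H^2)$ maps and shifts. All maps involve only random draws and elementary arithmetic.

## 5 Main Results

### 5.1 Regret upper bound for CHOPP

**Theorem 5.1.** Set $\alpha=2\sqrt{K/((m+1)\Lambda)}$. CHOPP performs $\mathrm{poly}(K,H,\log|\mathcal S|)$ operations. Under every $\epsilon$-oracle with $\epsilon\le1/(BT)$,
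$$\mathbb E[\mathrm{Regret}(K)]\le48L\sqrt{(m+1)K\Lambda}+(d\sqrt K+d^2)\,\mathrm{polylog}(2BT).$$

**Remark 5.2.** If $m\le d^2$, CHOPP matches the statistical rate of Ji et al. (2023) without occupancy measures. With the trivial skeleton, every plan is a single edge, and the proof allows $\Lambda=1+\log|\mathcal A|$. The regret is then $\tilde O(d\sqrt K+d^2+\sqrt{HK})$ with no dependence on $|\mathcal S|$. This matches both lower bounds of Ji et al. for unrestricted state spaces.

### 5.2 Hardness Results

In the next theorem, the learner may also sample from $\mathbb P(\cdot|s,a)$ at any named pair. Each sample, including each step of an episode, counts as an operation.

**Theorem 5.3.** Let $m,H,K,Q$ be integers with $1\le m\le\min\{H/2,K\}$ and $Q\ge\max\{KH,100\}$. Take any learner that performs at most $Q$ operations when $|\mathcal S|=Q^{12}$, $|\mathcal A|=2$ and $d=1$. There are an MDP of this size, a skeleton of chance horizon $m$, a $(1/Q)$-oracle and a fixed reward sequence, satisfying Assumptions 3.1 and 3.2, for which
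$$\mathbb E[\mathrm{Regret}(K)]\ge\sqrt{mK}/12.$$

**Remark 5.4.** These instances have $\boldsymbol\theta^*=1$, so there is nothing to estimate. A fixed reward would be handled by one run of value iteration. Against the adversary, the algorithm of Zimin and Neu (2013) has regret $O(\sqrt{K\log Q})$. For an oracle-efficient learner we may take $Q=\mathrm{poly}(K,H)$, and $m=\lfloor H/2\rfloor$ then gives a gap of $\tilde\Theta(\sqrt H)$.

**Corollary 5.5.** Let $d,B,H\ge2$, $1\le m\le H$ and $K\ge\max\{m,4d^2\}$. The minimax regret of oracle-efficient learners is
$$\tilde\Theta\big(d\sqrt K+\sqrt{mK}\big).$$
With the trivial skeleton it is $\tilde\Theta(d\sqrt K+\sqrt{HK})$. For unrestricted learners it is $\tilde\Theta(d\sqrt K)$.

*Proof.* The upper bounds are Theorem 5.1 and the main theorem of Ji et al. (2023). Theorem 5.3, applied with $\min\{\lfloor m\rfloor,\lfloor H/2\rfloor\}\ge m/3$ and with features padded by zeros, gives $\Omega(\sqrt{mK})$. Replacing its skeleton by the trivial one only removes information. Zhou and Gu (2022, Theorem 5.4) give $\Omega(d\sqrt K)$ for all learners. Their instance embeds a linear bandit in one random transition into absorbing states, so it has a skeleton of chance horizon $1$ that does not depend on $\boldsymbol\theta^*$. ∎

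## 6 Proof Overview

The regret of CHOPP splits as
$$\mathrm{Regret}(K)=\underbrace{\max_\pi\sum_k\big(V_k^\pi-V_{k,1}(s_1)\big)}_{I_1}+\underbrace{\sum_k\big(V_{k,1}(s_1)-V_k^{\pi^k}\big)}_{I_2}.$$

**Bounding $I_1$.** The values $V_{k,h}(s)$ are increments of a potential, so they telescope over $k$. The comparator's advantage is at most $\Psi(0)$ for each plan it uses. Hence $I_1=\tilde O(\alpha(m+1))$.

**Bounding $I_2$.** Each plan contributes a stability term and an excess due to optimism. Bounding every stability term by $\tilde O(1/\alpha)$ would give regret $m\sqrt K$. Instead we center the scores at the current value, so that Lemma 4.2 bounds the term by the plan's reward plus the squared change of that value. The values form a bounded supermartingale, whose expected quadratic variation is at most $1$ however many plans are used. The same quantity controls the variance of the regression responses. Thus $\mathbb EI_2=\tilde O(K/\alpha+d\sqrt K+d^2)$.

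**The lower bound.** An adversary can force regret $\sqrt{mK}$ on a binary tree of depth $m$. In hindsight, its rewards depend only on where a path first leaves the best path, so the tree folds into $O(m^2)$ classes. A learner who saw the folding could read off the best path. We hide it by replacing each class with a large cloud of randomly named states. Averaging over a cloud erases the names up to the oracle's accuracy, and exploring the MDP finds no repeated state. The learner therefore sees only the tree.

## 7 Conclusion

Under adversarial reward, the horizon has only a logarithmic statistical cost, but it costs an oracle-efficient learner $\tilde\Theta(\sqrt{mK})$. Our lower bound uses worst-case rounding of the backups. It does not cover exact backups, or an operation that samples a successor of every state at once. Our upper bound for $m<H$ takes the skeleton as input. Removing either restriction is left open.

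## Appendix A. Proof of Lemmas in Section 4

### A.1 Proof of Lemma 4.1

Write $\rho=\rho(s,a)$ and $f=f(s,a)$. If $b'>0$, then $b-b'\ge2H\rho\ge2b\rho$. Hence $\rho<1/2$, and the continuation rule uses a valid probability. The plan survives the edge with probability $b'/b$, and it does so only at the state $f$. Multiplying these probabilities along the plan gives part 1.

In part 2, the case $b'=0$ has $\nu_e=\mathbb P(\cdot|s,a)$, and the case $b'=b$ has $\rho=0$. In the remaining case, $\nu_e(f)=1-b\rho/(b-b')\ge1/2$. Let $W=V-V(f)$, which vanishes at $f$. By Cauchy–Schwarz, $(\nu_eW)^2\le\frac12\nu_e(W^2)$. Therefore
$$\mathbb VV(s,a)\le\mathbb PW^2(s,a)=\tfrac{b-b'}b\,\nu_e(W^2)\le2\,\tfrac{b-b'}b\,\mathrm{Var}_{\nu_e}(V).$$

For part 3, charge $(b-b')/H$ for each executed edge. Every plan $x$ has expected charge
$$\sum_{e\in x}\frac{b(b-b')}{H^2}\ge\sum_{e\in x}\frac{b^2-b'^2}{2H^2}=\frac12.$$
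A step $h<H$ is charged at most $2\rho+1/H$, and step $H$ is charged at most $1$. So the expected charge of an episode is at most $2m+2$. ∎

### A.2 Proof of Lemma 4.2

The edges of a plan cover disjoint subsets of $[2H+1]$. At most $(2H+1)/w$ of them have $w(e)=w$, and $w$ takes at most $L$ values. Hence $\sum_{e\in x}w(e)\le3HL$. The maximum of $H^2|\mathcal S||\mathcal A|$ standard exponential variables has mean at most $\Lambda$. This gives the first claim.

Let $X'$ maximize $Y+g+Z$. Both maximizers are almost surely unique. By their optimality, the quantity to be bounded lies between $0$ and $\mathbb E[g(X')-g(X)]$. Put $\varphi(e)=g(e)^2/\ell(e)$.

*Gaps.* For $e\in X$, let $\Gamma(e)$ be the margin by which $X$ beats the best plan that avoids $e$, under $Y+Z$. Fix all noise except $Z(e)$. The best plan through $e$ is then fixed. It equals $X$ exactly when $Z(e)$ exceeds a threshold, and $\Gamma(e)$ is the excess. By memorylessness, as in Kalai and Vempala (2005),
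$$\Pr(\Gamma(e)\le z\mid X=x)\le\frac{zH}{\alpha w(e)}\qquad(e\in x).\tag{A.1}$$
The same bound holds for the gaps $\Gamma'$ of $X'$ under $Y+g+Z$.

*Neighborhoods.* For $e\in x$, let $\mathcal N_x(e)$ be the longest subpath of $x$ that contains $e$ and has no edge with larger $w$. It covers an interval with no multiple of $2w(e)$. That interval has fewer than $2w(e)$ integers and exactly one multiple of $w(e)$. So each edge of $x$ lies in at most one neighborhood for each value of $w$, and in at most $L$ neighborhoods in total. Let $\gamma_x(e)$ be the sum of $|g|$ over $\mathcal N_x(e)$. By the assumption on $g$ and by Cauchy–Schwarz,
$$\gamma_x(e)\le2w(e)/H,\qquad\gamma_x(e)^2\le2w(e)\,\varphi(\mathcal N_x(e)).\tag{A.2}$$

*Detours.* Cut $X$ and $X'$ at their common vertices. Consider two corresponding pieces $p\subseteq X$ and $p'\subseteq X'$ that differ. They share no edge and cover the same interval. Their edges $e\in p$ and $e'\in p'$ of largest $w$ therefore satisfy $w(e)=w(e')$, $p\subseteq\mathcal N_X(e)$ and $p'\subseteq\mathcal N_{X'}(e')$.

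Exchanging $p$ and $p'$ produces valid plans, so
$$0\le(Y+Z)(p)-(Y+Z)(p')\le g(p')-g(p).$$
It follows that
$$\max\{\Gamma(e),\Gamma'(e')\}\le g(p')-g(p)\le\gamma_X(e)+\gamma_{X'}(e').\tag{A.3}$$
Charge each detour to whichever of $e$ and $e'$ has the larger $\gamma$. This gives
$$g(X')-g(X)\le\sum_{e\in X}2\gamma_X(e)\mathbb 1\{\Gamma(e)\le2\gamma_X(e)\}+\sum_{e\in X'}2\gamma_{X'}(e)\mathbb 1\{\Gamma'(e)\le2\gamma_{X'}(e)\}.$$
By (A.1), (A.2) and the bound on overlapping neighborhoods,
$$\mathbb E[g(X')-g(X)]\le\frac{8LH}\alpha\big(\mathbb E\varphi(X)+\mathbb E\varphi(X')\big).\tag{A.4}$$

*Removing $X'$.* By (A.2) and (A.3), every detour has $\Gamma'(e')\le4w(e')/H$. Hence
$$\varphi(X')\le\varphi(X)+\sum_{e\in X'}\varphi(\mathcal N_{X'}(e))\,\mathbb 1\{\Gamma'(e)\le4w(e)/H\}.$$
By (A.1), the last sum has mean at most $(4L/\alpha)\mathbb E\varphi(X')\le\frac12\mathbb E\varphi(X')$. Thus $\mathbb E\varphi(X')\le2\mathbb E\varphi(X)$. Substituting this into (A.4) finishes the proof. ∎

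## Appendix B. Proof of the Main Results

### B.1 The regression

Let $\mathcal F_k$ be generated by the history before episode $k$, the reward $r^k$, and the draws of $Z$ used in step 2 of iteration $k$. The formulas for $V_{k,h}$ and $U_k$ do not involve the trajectory of episode $k$. These tables and their backups are therefore $\mathcal F_k$-measurable, and we treat them as fixed before the episode is played.

For $t=(k,h)$, let $\chi_t$ indicate that $\det\boldsymbol\Sigma_{t,j}\le4\det\hat{\boldsymbol\Sigma}_{k,j}$ for all $j$. This indicator is determined before step $t$ and is nonincreasing within an episode. Let $K_0$ be the number of episodes in which it reaches $0$. Put $W=\sum_{k,h}\mathbb VV_{k,h+1}(s_h^k,a_h^k)$.

**Lemma B.1.** There is a number $c=d\,\mathrm{polylog}(2BT)$ such that $K_0\le(j_0+1)c$ always, and the following hold with probability at least $1-1/T$.

1. For all $k$ and $V$, we have $0\le\mathbb B_kV-\mathbb PV\le2u_{k,0}(\tilde{\boldsymbol\phi}_V)$ at every $(s,a)$.
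2. $\sum_t\chi_tu_{t,0}\le2c\sqrt{1+W}+13c^2+1$.

*Proof.* Let $\mathbb V_{t,j}$ be the conditional variance of response $j$ at step $t$. Let $\eta_{t,j}$ be the centered response multiplied by $\mathbb 1\{\mathbb V_{t,j}\le\bar\sigma_{t,j}^2\}/\bar\sigma_{t,j}$. By the choice of weights, Lemma C.1 applies to $(\mathbf x_{t,j}/\bar\sigma_{t,j},\eta_{t,j})$ with $R=2\sqrt T$ and $\lambda=B^{-2}$. Apply it for each $j$ with $\delta=1/((j_0+1)T)$, and work on the resulting event.

We show by induction on $k$ that all the indicators in $\eta$ equal $1$. Suppose this holds before episode $k$. The error $\|\hat{\boldsymbol\theta}_{k,j}-\boldsymbol\theta^*\|_{\hat{\boldsymbol\Sigma}_{k,j}}$ has three parts:

- The noise part is bounded by Lemma C.1.
- The regularization contributes at most $1$.
- The oracle biases each response by at most $B\epsilon\le1/T$. This contributes at most $(\sum_tT^{-2}/\bar\sigma_{t,j}^2)^{1/2}\le1$.

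So the error is at most $\beta$, and $|\mu_{k,j}(\tilde{\boldsymbol\phi}_V)-\mathbb PV|\le u_{k,j}(\tilde{\boldsymbol\phi}_V)$ for all $V$. This proves part 1. For steps of episode $k$ and $j<j_0$, it also gives
$$\mathbb V_{t,j}\le\bar{\mathbb V}_{t,j}\le\mathbb V_{t,j}+4u_{t,j}+2u_{t,j+1},\tag{B.1}$$
which completes the induction.

Let $\iota=2d\log(1+4T^2B^2)$. This bounds twice the total growth of each $\log\det\boldsymbol\Sigma_{t,j}$, so $K_0\le(j_0+1)\iota$.

Fix $j$ and put $z_t=\|\mathbf x_{t,j}\|_{\boldsymbol\Sigma_{t,j}^{-1}}/\bar\sigma_{t,j}$. The definition of the weights gives $\bar\sigma_{t,j}\le(\bar{\mathbb V}_{t,j}+1/T)^{1/2}+z_t/\sqrt d$. Lemma C.2 gives $\sum_t\min\{1,z_t^2\}\le\iota$ and $\chi_tu_{t,j}\le1/T+\min\{1,2\beta\bar\sigma_{t,j}z_t\}$. Separate the steps with $z_t\ge1$, and apply Cauchy–Schwarz to the others. For $R_j=\sum_t\chi_tu_{t,j}$ we obtain
$$R_j\le c\Big(1+\sum_t\chi_t\bar{\mathbb V}_{t,j}\Big)^{1/2},\qquad c=1+\iota+2\beta\iota/\sqrt d+2\beta\sqrt\iota.$$

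The map $x\mapsto x^{2^j}$ is $2^j$-Lipschitz on $[0,1]$, so $\mathbb V_{t,j}\le4^j\mathbb V_{t,0}$. By (B.1), for $j<j_0$,
$$R_j\le c\sqrt{1+4^jW+4R_j+2R_{j+1}}\le2^jc\sqrt{1+W}+8c^2+\tfrac14R_j+\tfrac18R_{j+1}.$$
Thus $R_j\le\frac43\,2^jc\sqrt{1+W}+\frac{32}3c^2+\frac16R_{j+1}$. Iterating and using $R_{j_0}\le T\le6^{j_0}$ proves part 2. ∎

### B.2 Proof of Theorem 5.1

If $\alpha<8L$, then $K\le4L\sqrt{(m+1)K\Lambda}$ and the bound is trivial. So assume $\alpha\ge8L$.

Let $x$ be a plan from $(h,s)$. By Lemma 4.1,
$$y_k(x)=\mathbb E\big[\text{reward collected while executing }x+U_k(\text{last edge executed})\big].\tag{B.2}$$
This lies in $[0,1-(h-1)/H]$, and hence so does each sampled difference of maxima. By Hoeffding's inequality and a union bound, with probability at least $1-1/T$,
$$\Delta_{k,h}(s)\le V_{k,h}(s)\le\Delta_{k,h}(s)+2/T\quad\text{for all }k,h,s.\tag{B.3}$$

Let $\mathcal E$ be the intersection of this event with that of Lemma B.1, so $\Pr(\mathcal E^c)\le2/T$. Let $\mathcal E_k\in\mathcal F_k$ be the event that (B.3) and part 1 of Lemma B.1 hold for the tables of episode $k$.

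For an edge $e$ at step $h$ with $b'<b$, define the excess $o_k(e)=U_k(e)-\nu_eV_{k,h+1}$. Since $V_{k,h+1}\le1-h/H$, on $\mathcal E_k$ we have
$$0\le o_k(e)\le1,\qquad\tfrac{b-b'}b\,o_k(e)\le2u_{k,0}\big(\tilde{\boldsymbol\phi}_{V_{k,h+1}}(s,a)\big).\tag{B.4}$$

**Step 1: the comparator.** Work on $\mathcal E$. Put $\bar r=\sum_kr^k$ and $\bar V_h=\sum_kV_{k,h}$. By (B.3), the nonnegativity of $Z$, Lemma 4.2 and (B.4), every plan $x$ from $(h,s)$ satisfies
$$\begin{aligned}\bar V_h(s)&\ge\Psi_{h,s}(Y_K)-\Psi_{h,s}(0)\ge Y_K(x)-3\alpha L\Lambda\\&\ge\mathbb E\big[\bar r\text{ collected while executing }x+\bar V\text{ at the next plan's start}\big]-3\alpha L\Lambda.\end{aligned}$$
Let $\pi^*$ be a deterministic Markov policy that is optimal for $\bar r$. Always choose the plan whose actions agree with $\pi^*$. Executing these plans is the same as running $\pi^*$. Unrolling the inequality and using part 3 of Lemma 4.1 gives
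$$I_1\le12(m+1)\alpha L\Lambda.\tag{B.5}$$

**Step 2: a supermartingale.** Condition on $\mathcal F_k$, assume $\mathcal E_k$, and write $\mathbb E_k$ for the conditional expectation. For the learner's $i$-th plan, let $v_i$ be the value of $V_{k,\cdot}$ at its start. Let $G_i$ be the reward it collects, $e_i$ its last executed edge, and $U_i=U_k(e_i)$. All terms are $0$ after the episode ends. By (B.2), (B.3) and Lemma 4.1,
$$v_i=\mathbb E_k[G_i+U_i\mid\text{past}]+D_i+\zeta_i,\qquad U_i=\mathbb E_k[v_{i+1}\mid\text{past},e_i]+o_k(e_i).\tag{B.6}$$
Here "past" is the history at the start of plan $i$, and $\zeta_i\in[0,2/T]$. The term $D_i\ge0$ is the quantity in Lemma 4.2 for $Y=Y_{k-1}$ and $g=y_k$. Summing over $i$,
$$V_{k,1}(s_1)-V_k^{\pi^k}=\mathbb E_k\sum_i\big(D_i+\zeta_i+o_k(e_i)\big)\ge0.\tag{B.7}$$

By (B.6), the sequence $v_1,U_1,v_2,U_2,\dots$ is a supermartingale in $[0,1]$. Subtracting it from $1$ gives a submartingale $(N_n)$ in $[0,1]$, for which $\mathbb E_k(N_{n+1}-N_n)^2\le\mathbb E_kN_{n+1}^2-\mathbb E_kN_n^2$. Therefore
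$$\mathbb E_k\sum_i\big[(U_i-v_i)^2+(v_{i+1}-U_i)^2\big]\le1.\tag{B.8}$$

**Step 3: stability.** The numbers $(b-b')/H$ sum to $1$ along every plan. So $D_i$ is unchanged if we replace $y_k$ by
$$g(e)=\tfrac bHr^k(s,a)+\tfrac{b-b'}H(U_k(e)-v_i).$$
Since $\ell(e)\ge1+b-b'$, we have $|g(e)|\le\ell(e)/H$. Cauchy–Schwarz and $r^k\le1/H$ give
$$H\,\frac{g(e)^2}{\ell(e)}\le\tfrac bHr^k(s,a)+\tfrac{b-b'}H(U_k(e)-v_i)^2.$$
Lemmas 4.2 and 4.1 now yield $D_i\le\frac{24L}\alpha\mathbb E_k[G_i+(U_i-v_i)^2\mid\text{past}]$. By (B.8) and $\sum_iG_i\le1$,
$$\mathbb E_k\sum_iD_i\le48L/\alpha.\tag{B.9}$$

**Step 4: optimism.** An executed edge ends its plan with probability $(b-b')/b$. By (B.4), the plans that end at steps with $\chi_t=1$ have expected total excess at most $2\mathbb E_k\sum_h\chi_{(k,h)}u_{(k,h),0}$.

The plan running at the first step with $\chi_t=0$ has excess at most $1$. By (B.6), all later plans together have conditional expected excess at most $1$. Hence
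$$\sum_k\mathbb E\Big[\mathbb 1_{\mathcal E_k}\sum_io_k(e_i)\Big]\le2\,\mathbb E\sum_t\chi_tu_{t,0}+2\,\mathbb EK_0.\tag{B.10}$$

By part 2 of Lemma 4.1 and (B.8), on $\mathcal E_k$,
$$\mathbb E_k\sum_h\mathbb VV_{k,h+1}(s_h^k,a_h^k)\le2\,\mathbb E_k\sum_i(v_{i+1}-U_i)^2\le2.$$
Thus $\mathbb E[\mathbb 1_{\mathcal E}W]\le2K$. Use Lemma B.1 and Jensen's inequality on $\mathcal E$, and use $\sum_tu_{t,0}\le T$ outside it. This bounds (B.10) by $(d\sqrt K+d^2)\,\mathrm{polylog}(2BT)$.

**Step 5: conclusion.** The event $\mathcal E^c$ contributes at most $2$ to the expected regret, and so do the terms $\zeta_i$. Since $\mathcal E\subseteq\mathcal E_k$ and (B.7) is nonnegative, we may bound the $k$-th term of $\mathbb 1_{\mathcal E}I_2$ using $\mathbb 1_{\mathcal E_k}$. Combining (B.5), (B.7), (B.9) and (B.10),
$$\mathbb E[\mathrm{Regret}(K)]\le12(m+1)\alpha L\Lambda+\frac{48LK}\alpha+(d\sqrt K+d^2)\,\mathrm{polylog}(2BT).$$
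Substituting the value of $\alpha$ proves the theorem. ∎

### B.3 Proof of Theorem 5.3

We construct a random instance and bound the average regret.

**Rewards on a tree.** Split the first $mn$ episodes into $m$ phases of length $n=\lfloor K/m\rfloor$. Any remaining episodes have zero reward. Draw independent fair bits $\xi_k$. Let $\omega_i$ be the majority bit of phase $i$, with ties resolved to $0$.

For a binary word $\tau$ of length at most $m$ and an episode $k$ of phase $i$, put
$$r^k(\tau)=\tfrac1H\,\mathbb 1\{|\tau|=m,\ \tau_1\cdots\tau_i=\omega_1\cdots\omega_{i-1}\xi_k\}.$$
As a function of $\tau$, this is determined by $\xi_1,\dots,\xi_k$.

The *class* $z(\tau)$ records $|\tau|$ and the first index at which $\tau$ differs from $\omega$, if there is one. There are at most $(m+1)^2\le2Q$ classes. The class of $\tau a$ is determined by $z=z(\tau)$ and $a$, and we denote it by $za$. The reward also depends only on the class. Indeed, it depends only on $|\tau|$ and on whether the first difference comes before $i$, at $i$, or neither.

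**The MDP.** Let $M=Q^4$ and $N=Q^{12}$. A *slot* is a tuple $(z,c,u,u')$ with $z$ a class, $c\in\{0,1\}$ and $u,u'\in[M]$. There are at most $4Q^9$ slots.

- If $z$ has length less than $m$, action $a$ leads from $(z,c,u,u')$ to $(za,a,u',u'')$, with $u''$ uniform in $[M]$.
- Slots of length $m$ are absorbing.
- Each slot has the reward of its class.
- The initial slot is $(z(\emptyset),0,1,2)$.

Name the slots by a uniformly random injection into $\mathcal S=[N]$. Unused names are absorbing states with zero reward, and we give them the class $\bot$.

Take $\boldsymbol\phi=\mathbb P$ and $\boldsymbol\theta^*=1$. Let $f(s,a)=s$, and let $\rho$ be $0$ at absorbing states and $1$ elsewhere. Both assumptions hold, and the chance horizon is $m$.

**The oracle.** For each formula $F$ we define $F^\circ(\tau,s)$, where $\tau$ is a word or $\bot$ and $s$ is any name.

- For $r^k$ and $\rho$, it is the value prescribed above for $\tau$.
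- A map acts as $\psi(s,F_1^\circ(\tau,s),\dots)$, and a shift copies $F^\circ(\tau,s)$.
- The backup of $V$ at action $a$ is $\frac1N\sum_{s'\in\mathcal S}V^\circ(\tau a,s')$ if $\tau$ is a word shorter than $m$. Otherwise it is $V^\circ(\tau,s)$.

Induction on formulas gives two facts.

- **(F1)** $F^\circ(\tau,s)$ depends on $\tau$ only through its class.
- **(F2)** If $F$ uses only $r^1,\dots,r^{k-1}$ among the rewards, then $F^\circ$ is determined by the formula and $\xi_1,\dots,\xi_{k-1}$.

By (F1), we may define the *ideal table* of $F$ as $s\mapsto F^\circ(z(s),s)$, where $z(s)$ is the class of $s$. The oracle answers a backup with the ideal table if that answer is $(1/Q)$-accurate, and answers exactly otherwise. It is therefore always valid.

**Step 1: the ideal answers are accurate.** Define the *ideal experiment* by making all tables ideal. Fix $\xi$ and the learner's random seed.

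Given the transcript so far, each answer lies in a set of at most $N$ values that does not depend on the naming. This is because an answer is a name, one of the values $F^\circ(z,s)$, or one of $0,1/M,1$. Counting the initial name, there are at most $N^{Q+1}$ transcripts. So every formula that the learner can back up lies in a set of size at most $QN^{Q+1}$, and this set does not depend on the naming.

Fix such a formula $V$, a non-absorbing slot of class $z$, and an action $a$. The exact backup of the ideal table averages $V^\circ(za,\cdot)$ over the names of $M$ fixed slots. These names form a uniform $M$-subset of $\mathcal S$. By Lemma C.3, the average is within $1/Q$ of the ideal answer except with probability $2e^{-2Q^2}$. At absorbing states the ideal answer is exact.

There are at most $N$ slot–action pairs. The probability of any failure is therefore at most
$$2QN^{Q+2}e^{-2Q^2}\le Q^{-2},$$
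where we used $Q\ge100$. Outside this event, induction on the operations shows that the real and ideal experiments coincide.

**Step 2: the learner sees a tree.** The *tree experiment* uses no slots and no naming. It issues names with words attached, starting with a uniform name for the empty word. Call a name *active* if it has been issued with a word shorter than $m$.

- A sample at $(s,a)$, for $s$ active with word $\tau$, returns a uniform name among those not yet mentioned. That name is issued with word $\tau a$ and becomes a child of $(s,a)$. A sample at any other name returns that name.
- Reading $F(s)$ returns $F^\circ(\tau,s)$, where $\tau$ is the word of $s$, or $\bot$ if $s$ was not issued.
- For active $s$, reading $\boldsymbol\phi(s'|s,a)$ returns $1/M$ if $s'$ is a child of $(s,a)$, and $0$ otherwise. For any other $s$ it returns $\mathbb 1\{s'=s\}$.

In the ideal experiment, reveal the naming only as it is needed. Consider two bad events:

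1. A sampled coordinate $u''$ lies in $\{1,2\}$ or repeats an earlier one.
2. A name first mentioned by the learner belongs to a slot.

Until one of them occurs, every sample from a non-absorbing slot is a new slot, and its name is uniform among the unmentioned names. The last three coordinates of the slots also show that, among issued names, an active $s$ can move to $s'$ under $a$ exactly when $s'$ is a child of $(s,a)$. So the ideal and tree experiments can be coupled to agree until a bad event.

The learner mentions at most $2Q$ names. The probability of a bad event is thus at most
$$\frac{Q(Q+2)}M+2Q\cdot\frac{4Q^9}{N-3Q-1}\le\frac{10}{Q^2}.$$

**Step 3: regret.** By (F2), the actions of episode $k$ in the tree experiment are independent of $\xi_k$. So in the real experiment, for $k$ in phase $i$,
$$\Pr(a_i^k=\xi_k)\le\tfrac12+11/Q^2.$$
Let $\kappa=(H-m)/H\ge1/2$. The learner's return in this episode is at most $\kappa\,\mathbb 1\{a_i^k=\xi_k\}$.

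The policy that plays $\omega$ earns $\kappa$ whenever $\xi_k=\omega_i$. By Lemma C.3, the expected number of such episodes in a phase is at least $n/2+\frac12\sqrt{n/2}$. Using $n\ge K/(2m)$ and $K\le Q/2$, we obtain
$$\mathbb E[\mathrm{Regret}(K)]\ge\kappa\Big(\frac m2\sqrt{\frac n2}-\frac{11K}{Q^2}\Big)\ge\frac12\Big(\frac{\sqrt{mK}}4-0.055\Big)\ge\frac{\sqrt{mK}}{12}.$$
Some fixed choice of $\xi$ and of the naming attains this bound. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1** (special case of Zhou and Gu, 2022, Theorem 4.3). Let $\mathbf x_t\in\mathbb R^d$ be predictable, and let $\eta_t$ be martingale differences with conditional variance at most $1$. Let $0<\lambda\le1\le R$ and $\mathbf Z_t=\lambda\mathbf I+\sum_{i\le t}\mathbf x_i\mathbf x_i^\top$. Suppose that $|\eta_t|,\|\mathbf x_t\|_2\le R$ and $|\eta_t|\,\|\mathbf x_t\|_{\mathbf Z_{t-1}^{-1}}\le\sqrt d$. Then with probability at least $1-\delta$, for all $t\le T$,
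$$\Big\|\sum_{i\le t}\eta_i\mathbf x_i\Big\|_{\mathbf Z_t^{-1}}\le C\sqrt d\log\frac{2TR}{\lambda\delta}.$$

**Lemma C.2** (Abbasi-Yadkori et al., 2011, Lemmas 11 and 12). With $\mathbf Z_t$ as above,
$$\sum_{t\le T}\min\{1,\|\mathbf x_t\|_{\mathbf Z_{t-1}^{-1}}^2\}\le2\log(\det\mathbf Z_T/\det\mathbf Z_0).$$
If $\mathbf A\succeq\mathbf A'\succ0$, then $\|\mathbf x\|_{\mathbf A'^{-1}}^2\le\|\mathbf x\|_{\mathbf A^{-1}}^2\det\mathbf A/\det\mathbf A'$.

**Lemma C.3** (Hoeffding, 1963; Szarek, 1976). The average of $M$ draws from a population in $[0,1]$, with or without replacement, differs from its mean by more than $z$ with probability at most $2e^{-2Mz^2}$. A sum of $n$ independent fair signs has expected absolute value at least $\sqrt{n/2}$.
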